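# A Short Convergence Proof for Regularized Greedy Algorithms with Data Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives an elementary proof of the theorem of Burger and Hofinger that their greedy algorithm, run with optimal parameters on data with noise level $\delta$, converges at the rate $\mathcal O(\delta^{1/3})$. The original argument obtains the parameters by computer algebra and appeals to the asymptotics of nested radicals. We show that the stopping condition has separated variables when it is written in terms of the final error bound. The optimal parameter and the rate, with explicit constants, can then be read off in a few lines.

We also recover the rates in Sobolev norms, and show by an example that the exponent $1/3$ is sharp for this stopping rule.

**Keywords:** Greedy Approximation, Data Noise, Stopping Rules, Regularization, Neural Networks

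**AMS Subject Classification:** 41A46, 41A65, 47A52

## 1 Introduction

A neural network can be trained greedily, by adding one node at a time and optimizing only the new node. If the target $f$ lies in the closed convex hull of a bounded set of nodes, the resulting networks satisfy

$$\|f-f_k\|^2\le \frac Mk , \tag{1.1}$$

with an exponent that does not depend on the dimension (cf. [2, 5, 7]).

Burger and Hofinger [4] adapted this method to data $f^\delta$ with $\|f-f^\delta\|\le\delta$. They stop when their estimate no longer guarantees the analogue of (1.1), and they choose $M$ so that the final bound is minimal. Their main result [4, Theorem 3.5] states that this gives $M/k=\mathcal O(\delta^{2/3})$ and an error $\mathcal O(\delta^{1/3})$. Its proof has two parts:

- *The residual estimate:* this is an induction based on a lemma from [5], a noisy version of that lemma, and the orthogonality property of convex projections.

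- *The parameter choice:* the stopping condition is solved for $M$, and the stationary points of $M/k$ are computed in radicals with *Mathematica*. The rate is then attributed to an asymptotic analysis of these expressions, which is illustrated by a plot but not written out.

The first part is by now well understood. Targets outside the convex hull were treated by Lee, Bartlett and Williamson [8]. The shortest argument known to us is that of Barron, Cohen, Dahmen and DeVore [3, Theorem 2.4], for a closely related algorithm. Our recursion (3.1) is their inequality (2.45), rescaled and adapted to inexact steps, and we claim no novelty for it. Other greedy schemes for noisy data are studied in [6, 10]. However, a residual bound gives a rate in $\delta$ only when the size of the stopping index is known, and we know of no treatment of this second part other than [4].

Our contribution is to remove the computation from the second part. In terms of $x=\sqrt{M/k}$, the stopping condition reads

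$$\frac{\delta(2x-\delta)}{x^4}=\frac{M-\gamma}{M^2},$$

where $\gamma$ is a geometric constant. The left side decreases in $x$, and the right side is largest at $M=2\gamma$. So the optimal parameter is $M=2\gamma$, provided this value permits at least one step, and then $x^3\le 8\gamma\delta$. No quartic has to be solved and no asymptotic expansion is needed.

Section 2 fixes the setting and recalls the algorithm. Section 3 contains the convergence analysis: the whole proof consists of Lemma 2.1 and Theorems 3.1 and 3.2, after which we check that the radicals of [4] describe the same parameters. Section 4 gives two applications, and Section 5 two examples.

## 2 Greedy Approximation with Noisy Data

In this section we introduce the notation, prove the one geometric fact that we need, and state the algorithm and its parameter choice.

### 2.1 Preliminaries

Let $H$ be a real Hilbert space and $G\subset H$ a nonempty set with $\|g\|\le B$ for all $g\in G$. Let $f\in\overline{\mathrm{co}}(G)$, $\delta>0$ and $\|f-f^\delta\|\le\delta$. Denote by $p$ the point of $\overline{\mathrm{co}}(G)$ nearest to $f^\delta$. We shall use only that $p\in\overline{\mathrm{co}}(G)$ and $\|f^\delta-p\|\le\delta$. Put

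$$\gamma=\inf_{v\in H}\,\sup_{g\in G}\left(\|g-v\|^2-\|p-v\|^2\right). \tag{2.1}$$

This constant is called $\gamma^{Pf^\delta}$ in [4].

The next lemma is the averaging argument of Maurey [9], Jones [7] and Barron [2], with the constant of Dingankar and Sandberg [5].

**Lemma 2.1.** *For every $u\in H$,*

$$\inf_{g\in G}\|u-g\|^2\le\|u-p\|^2+\gamma .$$

*Proof.* Fix $v\in H$. The function $g\mapsto\|u-g\|^2-\|g-v\|^2$ is affine and continuous, so its infimum over $G$ is at most its value at $p$. Hence

$$\inf_{g\in G}\|u-g\|^2\le\|u-p\|^2-\|p-v\|^2+\sup_{g\in G}\|g-v\|^2 .$$

Now take the infimum over $v$. □

Choosing $u=p$ in the lemma and $v=0$ in (2.1) shows that $0\le\gamma\le B^2$.

### 2.2 The Algorithm and its Parameters

For $M>0$ and real $k\ge1$ define

$$E(M,k)=\frac Mk-\left(\delta+\frac{\sqrt{(k-1)M+\gamma}}{k}\right)^2. \tag{2.2}$$

**Algorithm 2.2** ([4, Algorithm 3.2]).

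*Initialization:* Choose $M>0$, and let $k_*$ be the first positive integer with $E(M,k_*)<0$. Choose tolerances $0\le\varepsilon_k\le E(M,k)$ for $1\le k<k_*$, and set $f_0^\delta=0$.

*Iteration:* For $k=1,\dots,k_*-1$, set $f_k^\delta=\frac{k-1}{k}f_{k-1}^\delta+\frac1k g_k$, where $g_k\in G$ is any element for which

$$\|f^\delta-f_k^\delta\|^2\le\inf_{g\in G}\left\|f^\delta-\frac{k-1}{k}f_{k-1}^\delta-\frac1k g\right\|^2+\varepsilon_k . \tag{2.3}$$

The parameters are determined by the minimization problem [4, (3.8)].

**Method 2.3.** Call a pair of real numbers $M>0$, $k\ge1$ *admissible* if $E(M,k)=0$. Let $(M_{\rm opt},k_{\rm opt})$ be the admissible pair for which $M/k$ is minimal.

**Remark 2.4.** Three points relate this formulation to the text of [4].

- Method 3.4 of [4] carries out the minimization by explicit formulas. Section 3.3 shows that our result covers those formulas as printed.
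- The norms in (2.3) are squared, as in the proofs of [4], although the squares are missing from the display of the algorithm there. Section 4.2 shows that the rates hold for that reading too.
- If $k_{\rm opt}$ is an integer, the last tolerance is zero. Should the infimum not be attained, that step may be taken with tolerance $\delta^2$. This adds at most $\delta^2$ to the bound on the squared residual and does not affect the rates.

## 3 Convergence Analysis

We first bound the residual for an arbitrary $M$, and then determine the optimal parameters and the rate.

### 3.1 Estimate of the Residual

The following is the estimate proved in [4, Theorem 3.3]. We work with the residual multiplied by $k$, a change of variables familiar from herding (cf. [1]).

**Theorem 3.1.** *The iterates of Algorithm 2.2 satisfy $\|f^\delta-f_k^\delta\|^2\le M/k$ for $1\le k<k_*$.*

*Proof.* Put $r_k=k(f^\delta-f_k^\delta)$, so that $r_0=0$. Multiply (2.3) by $k^2$ and apply Lemma 2.1 with $u=r_{k-1}+f^\delta$. Since $\|u-p\|\le\|r_{k-1}\|+\delta$, we get

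$$\|r_k\|^2\le(\|r_{k-1}\|+\delta)^2+\gamma+k^2\varepsilon_k . \tag{3.1}$$

If $\|r_{k-1}\|^2\le(k-1)M$, then expanding the squares shows that

$$(\|r_{k-1}\|+\delta)^2+\gamma\le\left(\sqrt{(k-1)M+\gamma}+k\delta\right)^2=kM-k^2E(M,k).$$

As $\varepsilon_k\le E(M,k)$, induction gives $\|r_k\|^2\le kM$. □

### 3.2 The Optimal Parameters

We now prove [4, Theorem 3.5] with explicit constants. Since $k_{\rm opt}$ is real, the approximation written $f^\delta_{k_{\rm opt}}$ there is understood as the last iterate.

**Theorem 3.2.** *Method 2.3 determines a unique pair, and*

$$M_{\rm opt}=\max\left\{2\gamma,\ (\delta+\sqrt\gamma)^2\right\}.$$

*With $M=M_{\rm opt}$, Algorithm 2.2 performs $n=\lfloor k_{\rm opt}\rfloor\ge1$ steps. With $\rho=\max\{2(\gamma\delta)^{1/3},\,4\delta\}$ we have*

$$\frac{M_{\rm opt}}{k_{\rm opt}}\le\rho^2,\qquad \|f^\delta-f_n^\delta\|\le\sqrt2\,\rho,\qquad \|f-f_n^\delta\|\le\sqrt2\,\rho+\delta .$$

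*In particular, as $\delta\to0$,*

$$\frac{M_{\rm opt}}{k_{\rm opt}}=\mathcal O(\delta^{2/3}),\qquad\|f^\delta-f_n^\delta\|=\mathcal O(\delta^{1/3}),\qquad\|f-f_n^\delta\|=\mathcal O(\delta^{1/3}),$$

*with constants depending only on $B$.*

*Proof.* Put $x=\sqrt{M/k}$. Since $(k-1)M+\gamma=k^2x^2-(M-\gamma)$, the equation $E(M,k)=0$ is equivalent to

$$x\ge\delta\quad\text{and}\quad k^2\delta(2x-\delta)=M-\gamma . \tag{3.2}$$

Thus every admissible pair has $M>\gamma$. Dividing by $M^2=k^2x^4$ gives

$$\frac{\delta(2x-\delta)}{x^4}=\frac{M-\gamma}{M^2}. \tag{3.3}$$

Next we determine which values of $M$ occur. For $M>\gamma$, the sign of $E(M,k)$ is that of

$$\sqrt{kM}-\sqrt{(k-1)M+\gamma}-k\delta=\frac{M-\gamma}{\sqrt{kM}+\sqrt{(k-1)M+\gamma}}-k\delta ,$$

which is continuous in $k$ and decreases strictly to $-\infty$. So $M$ belongs to an admissible pair exactly when $E(M,1)\ge0$, that is, when $M\ge(\delta+\sqrt\gamma)^2$. The corresponding $k$ is unique, and the algorithm performs $\lfloor k\rfloor$ steps.

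The left side of (3.3) decreases strictly for $x\ge\delta$, its derivative being $\delta(4\delta-6x)/x^5$. Minimizing $x$ therefore means maximizing $(M-\gamma)/M^2$. This function increases up to $M=2\gamma$ and decreases afterwards, which proves uniqueness and the formula for $M_{\rm opt}$. For the optimal pair there are two cases:

- If $M_{\rm opt}=2\gamma$, then (3.3) gives $x^4=4\gamma\delta(2x-\delta)\le8\gamma\delta x$, so $x\le2(\gamma\delta)^{1/3}$.
- If $M_{\rm opt}=(\delta+\sqrt\gamma)^2>2\gamma$, then $k_{\rm opt}=1$ and $\sqrt\gamma<(1+\sqrt2)\delta$, so $x=\delta+\sqrt\gamma<4\delta$.

Hence $x\le\rho$. Since $n\ge k_{\rm opt}/2$, Theorem 3.1 yields $\|f^\delta-f_n^\delta\|^2\le M_{\rm opt}/n\le2\rho^2$. The triangle inequality gives the bound on $\|f-f_n^\delta\|$, and $\gamma\le B^2$ gives the rates. □

### 3.3 Comparison with the Explicit Formulas

The formula for $M_{\rm opt}$ makes the radicals of [4] unnecessary. For readers who take them as the definition of the parameters, we verify that they lead to the same result.

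Let $\gamma>0$ and $\nu=\sqrt\gamma/\delta$. Solving (3.2) for $x$, with $M=kx^2$, shows that the admissible pair with a given $k\ge1$ has

$$M=M_1(k):=k\left(k\delta+\sqrt{k(k-1)\delta^2+\gamma/k}\right)^2 .$$

This is [4, (3.7)]. Method 3.4 of [4] minimizes $M_1(k)/k$ over the candidates [4, (3.10)], as far as they are real. They can be written as

$$k_1=\nu,\qquad k_{2,3}=2\nu^2+\nu R\mp b,$$

where

$$z^3=\frac{27\nu^2-2+3\sqrt3\,\nu\sqrt{27\nu^2-4}}2,\qquad q=\frac{z+z^{-1}-1}3,$$

$$R=\sqrt{q+4\nu^2},\qquad b=\nu\sqrt{8\nu^2-1-q+2\nu(8\nu^2-1)/R}.$$

**Proposition 3.3.** *If $\nu\ge1+\sqrt2$, these formulas return the pair $(M_{\rm opt},k_{\rm opt})$ of Theorem 3.2.*

*Proof.* Here $M_{\rm opt}=2\gamma$, so $k=k_{\rm opt}$ satisfies $\sqrt{2k}-\sqrt{2k-1}=k/\nu$. In particular $k_{\rm opt}\le\nu$. Adding this equation to its reciprocal and squaring shows that $k_{\rm opt}$ is a root of

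$$Q(k)=(k^2+\nu^2)^2-8\nu^2k^3 .$$

From $z^3+z^{-3}=27\nu^2-2$ we get $q^2(q+1)=\nu^2$. Hence $0<q\le\nu$, $R=(2q+1)\sqrt q$ and $b>0$. Expanding with these relations gives

$$Q=U^2-V^2,\qquad U-V=(k-2\nu^2-\nu R)^2-b^2,$$

where $U=k^2-4\nu^2k+(2q+1)\nu^2$ and $V=2\nu(Rk-\nu^2/\sqrt q)$. So $k_2<k_3$ are real roots of $Q$.

There are no other real roots, because $Q>0$ on $(-\infty,0]$ and Descartes' rule of signs allows at most two positive roots. As $k_3>\nu$, we conclude that $k_{\rm opt}=k_2$. All three candidates are at least $1$ and thus give admissible pairs, so the optimal one is selected. □

**Remark 3.4.** If $0<\nu<1+\sqrt2$, the pair $(M,k)$ returned by the formulas satisfies $M/k\le M_1(\nu)/\nu=4\gamma<24\delta^2$. If $k\ge1$, the pair is admissible and the algorithm performs $\lfloor k\rfloor$ steps. If $k<1$, then $M<24\delta^2$. In both cases Theorem 3.1 bounds the final squared residual by $48\delta^2$, provided that at least one step is taken, so the rates hold again.

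Without any step the output is $f_0^\delta=0$, which cannot converge to $f\ne0$. This is the reason for requiring $k\ge1$ in Method 2.3, which also covers $\gamma=0$.

## 4 Applications

In this section we derive the rates in stronger norms and discuss other choices of the tolerances.

### 4.1 Rates in Sobolev Norms

Let $H=L^2(\Omega)$ for a bounded Lipschitz domain $\Omega$. For sigmoidal or radial basis function networks, $G$ consists of the nodes $c\,\Phi(\cdot,t)$ with $(c,t)$ in a compact set. If $\Phi$ is smooth, this set is bounded in $H^s(\Omega)$, and we can argue as in [4, Corollary 4.13].

**Corollary 4.1.** *Let $G$ be bounded in $H^s(\Omega)$ and $0\le r<s$. Then, in the setting of Theorem 3.2,*

$$\|f-f_n^\delta\|_{H^r(\Omega)}=\mathcal O\big(\delta^{\frac{s-r}{3s}}\big).$$

*Proof.* A closed ball of $H^s(\Omega)$ containing $G$ is convex and weakly compact, hence closed in $L^2(\Omega)$. It therefore contains $f$ and $f_n^\delta$. Apply the interpolation inequality $\|w\|_{H^r}\le C\|w\|_{L^2}^{1-r/s}\|w\|_{H^s}^{r/s}$ to $w=f-f_n^\delta$. □

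### 4.2 Other Tolerances

Dropping $\delta$ in (2.2) shows that $E(M,k)\le(M-\gamma)/k^2$. With these larger tolerances the iteration can be continued indefinitely, and one obtains the counterpart of [3, (2.41)].

**Proposition 4.2.** *Let $M>\gamma$, and perform any number of steps (2.3) with $0\le\varepsilon_k\le(M-\gamma)/k^2$. Then*

$$\|f^\delta-f_k^\delta\|\le\delta+\sqrt{M/k}.$$

*If the norms in (2.3) are not squared, the same holds with the additional term $M(1+\ln k)/k$.*

*Proof.* As in (3.1), Lemma 2.1 gives

$$\|r_k\|\le\sqrt{(\|r_{k-1}\|+\delta)^2+M}+\eta_k ,$$

with $\eta_k=0$ in the first case and $\eta_k=M/k$ in the second. Since $\sqrt{(a+t)^2+M}\le\sqrt{a^2+M}+t$ for $a,t\ge0$, induction yields $\|r_k\|\le\sqrt{kM}+k\delta+\sum_{j\le k}\eta_j$. Divide by $k$. □

The additional term is at most $2\sqrt M\sqrt{M/k}$, and $M_{\rm opt}$ stays bounded as $\delta\to0$. Hence the rates of Theorem 3.2 also hold with unsquared norms. With squared norms, continuing until $k\ge M/\delta^2$ gives $\|f-f_k^\delta\|\le3\delta$, at the price of a larger network.

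## 5 Examples

We close with two examples that show the limits of the estimates in Section 3.

### 5.1 Sharpness of the Rate

Let $G$ be the standard basis of $\ell^2$, let $f=f^\delta=0$, and let $\delta\le\sqrt2-1$. The mean of $m$ distinct basis vectors has norm $m^{-1/2}$, so $f\in\overline{\mathrm{co}}(G)$. Moreover $\gamma=\inf_v\sup_j(1-2v_j)=1$, and hence $M_{\rm opt}=2$.

By (3.3) and $x\ge\delta$, the optimal pair satisfies $x^4\ge4\delta x$. The output is a convex combination of at most $n$ basis vectors, so

$$\|f-f_n^\delta\|^2\ge\frac1n\ge\frac1{k_{\rm opt}}=\frac{x^2}2\ge\delta^{2/3}.$$

Thus the exponent $1/3$ in Theorem 3.2 cannot be improved.

### 5.2 Residual and Error

Formula (3.6) of [4] is printed with $f$ in place of $f^\delta$, whereas its proof and its later use concern $f^\delta$, as in Theorem 3.1. The version with $f$ is a misprint, as the following example shows.

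Take $H=\mathbb R$, $G=\{-1,1\}$, $f=-1$, $f^\delta=-3/5$ and $\delta=2/5$, so that $\gamma=16/25$. For $M=96/25$ we may choose $\varepsilon_1=E(M,1)=60/25$. Then $g_1=1$ satisfies (2.3), but $|f-f_1^\delta|^2=4>M$.
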